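\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newcommand{\nats}{\mathbb{N}}
\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\x}{\texttt{x}}
\newcommand{\F}{\mathop{\mathbf{F}\vphantom{a}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}\vphantom{a}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}\vphantom{a}}\nolimits}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\hyltl}{\mathrm{HyperLTL}}
\newcommand{\so}{\mathrm{Hyper^2LTL}}
\newcommand{\somax}{\mathrm{Hyper^2LTL_{mm}^{\curlywedge}}}
\newcommand{\solfp}{\mathrm{lfp\text{-}Hyper^2LTL_{mm}}}
\newcommand{\mso}{\mathrm{S1S}}
\newcommand{\tower}{\textsc{Tower}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\UF}{\mathrm{UF}}
\newcommand{\Q}{\mathrm{Q}}
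\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\late}{\mathit{late}}
\newcommand{\ult}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Complexity of Quantifying over Filters in Second-Order HyperLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-checking second-order HyperLTL is highly undecidable, even if set quantifiers range only over maximal sets satisfying a guard.
We give a fixed guard for which it is decidable, with arbitrary alternation of trace and set quantifiers.
The maximal sets satisfying this guard correspond to the ultrafilters known as Q-points.
Among ultrafilters this is optimal: quantification over a permutation-invariant class of free ultrafilters has decidable model-checking if all members are Q-points, and is otherwise at least as hard as truth in second-order arithmetic.
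More generally, decidability holds for some permutation-invariant class of free filters, not all generated by one set modulo finite sets, if and only if a Q-point exists, which is independent of ZFC.
Under the continuum hypothesis, satisfiability for our fragment is equivalent to truth in third-order arithmetic.
\end{abstract}

\section{Introduction}

A hyperproperty~\cite{CS10} constrains the set of all executions of a system, not each execution on its own.
The logic~$\hyltl$~\cite{CFK14} specifies hyperproperties by prefixing an LTL formula with quantifiers over traces, and it has a decidable model-checking problem.
Beutner et al.~\cite{BFFM23} added quantifiers over sets of traces.
For the resulting logic~$\so$, satisfiability, finite-state satisfiability, and model-checking are all equivalent to truth in third-order arithmetic~\cite{FZ25}.

The natural remedy, proposed together with the logic, is to restrict the range of the set quantifiers by guards.
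Regaud and Zimmermann~\cite{RZ25} (see also~\cite{FRZ26}) determined how much this achieves.
\begin{itemize}
\item In $\somax$, set quantifiers range over the maximal sets satisfying a guard. None of the three problems becomes easier, and the same is true for minimal sets.
\item In $\solfp$, guards describe least fixed points. Model-checking is then equivalent to truth in second-order arithmetic.
\end{itemize}
In the second fragment every guard has exactly one solution, so the set quantifiers have nothing left to choose, and still model-checking lies beyond the analytical hierarchy.
Decidability can be regained by admitting only tree-shaped or acyclic systems~\cite{FFR26}.
This leaves a basic question: is there a guard whose quantifier is genuinely second-order, but for which model-checking is decidable on all finite transition systems?

The question has a classical counterpart.
Model-checking $\hyltl$ reduces to $\mso$, the monadic second-order theory of $(\nats,<)$, which is decidable by B\"uchi's theorem~\cite{Buchi}.
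Boja\'nczyk, Kelmendi, and Skrzypczak~\cite{BKS19} asked whether any quantifier can be added to this theory without losing decidability.
The unbounding quantifier~\cite{BPT16} and the measure quantifier~\cite{MSM18} cannot, and neither can any non-regular language with a neutral letter~\cite{BKSZ20}.
The category quantifier can, because it is eliminable~\cite{MSM18}.
All these quantifiers bind sets of positions, i.e., single traces. A quantifier over sets of traces is one type higher.

\subsection{Our Contributions}

We answer the question for sets of traces given by filters.
A free filter~$F$ on $\nats$ is a notion of ``almost always''.
It induces the set of traces on which a proposition~$\x$ holds at $F$-almost all positions; for the cofinite filter, this is the set defined by $\F\G\x$.
For a class~$\K$ of free filters, let $\so[\K]$ be the logic whose set quantifiers range over the sets induced by members of $\K$.
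As is usual for generalized quantifiers, we require $\K$ to be \emph{invariant} under permutations of $\nats$.
The class~$\UF$ of all free ultrafilters and the class~$\Q$ of all Q-points yield syntactic fragments of $\somax$, each with one fixed guard that has no set quantifiers.
We prove the following.
\begin{enumerate}
\item Model-checking $\so[\K]$ is decidable for every invariant class~$\K$ of Q-points, with no restriction on the quantifier prefix (Theorem~\ref{thm_dec}). This extends B\"uchi's theorem by a third-order quantifier.
\item Under the continuum hypothesis (CH), $\so[\Q]$ satisfiability is as hard as for full $\so$, and $\so[\Q]$ expresses properties of trace sets that $\solfp$ cannot express (Theorem~\ref{thm_sat}).
\item For every other invariant class of free ultrafilters, model-checking is at least as hard as truth in second-order arithmetic. For $\UF$, it is equivalent to truth in third-order arithmetic (Theorem~\ref{thm_uf}).
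\item Call a filter \emph{elementary} if it consists of the sets that contain almost all of one fixed infinite set. Quantifying over such filters is just trace quantification. Some invariant class of free filters with a non-elementary member has decidable model-checking if and only if there is a Q-point (Theorem~\ref{thm_filters}). So the existence of such a class is independent of ZFC.
\end{enumerate}
Table~\ref{table} places the two syntactic fragments among the known ones.

\begin{table}[h]
\centering
\caption{New results (bold) and known results (see~\cite{RZ25}), all for standard semantics. T2A and T3A stand for equivalence to truth in second- and third-order arithmetic.}
\smallskip
\begin{tabular}{llll}
Logic & Satisfiability & Finite-state satisfiability & Model-checking\\
\midrule
$\hyltl$ & $\Sigma^1_1$-complete & $\Sigma^0_1$-complete & \tower-complete\\
$\solfp$ & $\Sigma^2_1$-complete & T2A & T2A\\
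$\somax$ & T3A & T3A & T3A\\
$\so[\UF]$ & \textbf{T3A} & \textbf{T3A} & \textbf{T3A}\\
$\so[\Q]$ & \textbf{T3A (under CH)} & \textbf{\boldmath$\Sigma^0_1$-complete} & \textbf{TOWER-complete}
\end{tabular}
\label{table}
\end{table}

The results have three limits.
First, decidability is obtained by quantifier elimination. On each fixed transition system, every relation on traces definable in $\so[\Q]$ is $\omega$-regular, so the fragment offers no way around the undecidability of common knowledge.
Second, Theorem~\ref{thm_dec} is a theorem of ZFC, but its algorithm has the number of Q-points up to isomorphism (a natural number or $\infty$) as a built-in constant. Some such dependence is unavoidable, since the logic can state that a Q-point exists. Under CH, the constant is $\infty$.
Third, our lower bounds concern filters. We do not classify arbitrary guards.

\section{Preliminaries}

We work in ZFC.
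Let $\ap$ be a finite set of propositions containing $\x$.
A trace is a word~$t\in(2^{\ap})^\omega$, and we write $\hat t=\set{n\in\nats\mid \x\in t(n)}$.
A transition system~$\tsys$ is a finite directed graph with initial vertices whose vertices are labeled by subsets of $\ap$. Its traces are the label sequences of the infinite paths starting in an initial vertex.

\subparagraph*{Second-Order HyperLTL.}
A $\so$ sentence consists of a prefix of trace quantifiers~$\exists\pi\in X$, $\forall\pi\in X$ and set quantifiers~$\exists X$, $\forall X$, followed by an LTL formula over atoms~$\texttt{p}_\pi$ with $\texttt{p}\in\ap$.
The LTL formula is evaluated synchronously on the chosen traces.
Two set variables may occur free: $X_a$ denotes the set of all traces and $X_d$ denotes the model, which is a set of traces.
In $\somax$, set quantifiers have the form~$\exists(X,\curlywedge,\phi)$ or $\forall(X,\curlywedge,\phi)$ and range over the inclusion-maximal sets of traces satisfying the guard~$\phi$.
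This is the standard semantics of~\cite{RZ25}.
We write Boolean combinations freely and leave the conversion to prenex form implicit.

\subparagraph*{Filters.}
A \emph{free filter} is a family of infinite subsets of $\nats$ that contains the cofinite sets and is closed under supersets and finite intersections.
It is \emph{elementary} if it equals $\set{Z\mid A\setminus Z\text{ is finite}}$ for some infinite~$A$.
A \emph{free ultrafilter} is a maximal free filter. It is never elementary.
For a function~$f$ defined on a member of $F$, let $f(F)=\set{Z\mid f^{-1}[Z]\in F}$.
Two filters are \emph{isomorphic} if a permutation of $\nats$ maps one to the other, and a class is \emph{invariant} if it is closed under isomorphism.
We use two standard facts about a free ultrafilter~$U$ and functions~$f,g$ that are injective on a member of $U$~\cite{CN74}.
\begin{description}
\item[(U1)] $f(U)$ is isomorphic to $U$. In particular, every infinite set belongs to an isomorphic copy of $U$.
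\item[(U2)] If $f(U)=g(U)$, then $f$ and $g$ agree on a member of $U$.
\end{description}

A \emph{selector} for a family of disjoint sets is a subset of their union that meets each of them at most once.
An \emph{interval partition} is a partition of $\nats$ into finite intervals.
A free ultrafilter is a \emph{Q-point} if it contains a selector for every interval partition.
Equivalently, every finite-to-one function defined on one of its members is injective on one of its members.
Q-points exist under CH (see Lemma~\ref{lem_ch}), and Miller~\cite{Miller80} showed that it is consistent with ZFC that there are none.

\subparagraph*{Arithmetic.}
Second-order arithmetic quantifies over numbers and sets of numbers, with addition and multiplication. Third-order arithmetic also quantifies over sets of sets of numbers.
It is convenient and harmless to let the numbers be the positive integers~$\nats_+$.

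We will represent sets of sets by ultrafilters, using Hausdorff's independent family.
Fix a computable bijection between $\nats_+$ and the pairs~$(\ell,\mathcal E)$ where $\mathcal E$ is a family of subsets of $\set{1,\ldots,\ell}$.
For $r\subseteq\nats_+$, let $A_r$ be the set of numbers whose pair satisfies $r\cap\set{1,\ldots,\ell}\in\mathcal E$.
The relation~$m\in A_r$ is arithmetical.
Finitely many distinct sets~$r$ differ below some~$\ell$, so the corresponding sets~$A_r$ realize every pattern of membership and non-membership. Hence,
\begin{equation}\label{eq_indep}
\text{every }\mathcal S\subseteq 2^{\nats_+}\text{ equals }\set{r\mid A_r\in V}\text{ for some ultrafilter $V$ on }\nats_+.
\end{equation}

\subparagraph*{Problem Statement.}
Satisfiability asks whether a given sentence has a model. Finite-state satisfiability asks whether the traces of some transition system form a model. Model-checking asks whether the traces of a given transition system form a model.
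Reductions from and to arithmetic are polynomial-time many-one reductions.

\section{The Q-Point Fragment}

\subsection{Syntax and Semantics}

For a free filter~$F$, let $T_F$ be the set of traces~$t$ with $\hat t\in F$.
For a class~$\K$ of free filters, $\so[\K]$ has the syntax of $\so$, but its set quantifiers range over $\set{T_F\mid F\in\K}$.
Consider the guards
\begin{align*}
\phi_\UF&=\forall\pi\in X.\ \forall\pi'\in X.\ \exists\pi''\in X.\ \G\F\x_\pi\wedge\G\bigl(\x_{\pi''}\leftrightarrow(\x_\pi\wedge\x_{\pi'})\bigr),\\
\phi_\Q&=\phi_\UF\wedge\forall\pi\in X_a.\ \exists\pi'\in X.\ \G\F\x_\pi\rightarrow\G\bigl(\x_{\pi'}\rightarrow\X(\neg\x_{\pi'}\U\x_\pi)\bigr).
\end{align*}

\begin{proposition}\label{prop_guards}
The maximal sets satisfying $\phi_\UF$ are the $T_U$ with $U\in\UF$, and those satisfying $\phi_\Q$ are the $T_U$ with $U\in\Q$.
So $\so[\UF]$ and $\so[\Q]$ are the fragments of $\somax$ in which every guard is $\phi_\UF$ and $\phi_\Q$, respectively.
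\end{proposition}

\begin{proof}
A set~$T$ satisfies $\phi_\UF$ if and only if $\set{\hat t\mid t\in T}$ consists of infinite sets and is closed under intersection.
In that case $T\subseteq T_U$ for some $U\in\UF$.
The sets~$T_U$ satisfy $\phi_\UF$ and are pairwise incomparable, which proves the first claim.
The second conjunct of $\phi_\Q$ reads the $\x$-positions of $\pi$ as the points at which new intervals begin, and says that $\set{\hat t\mid t\in T}$ contains a selector for every interval partition.
It is preserved under supersets, and $T_U$ satisfies it exactly if $U$ is a Q-point.
\end{proof}

Let $\mso[\K]$ be the extension of $\mso$ by variables~$F$ ranging over $\K$ and atoms~$Z\in F$, where $Z$ ranges over subsets of $\nats$.
Position variables may be replaced by variables for singletons whenever convenient.

\begin{proposition}\label{prop_mso}
Model-checking $\so[\K]$ reduces in polynomial time to truth in $\mso[\K]$.
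Conversely, if $\K\neq\emptyset$, then every $\mso[\K]$ sentence can be translated in polynomial time into a $\so[\K]$ sentence without $X_d$ that has the same truth value.
\end{proposition}

\begin{proof}
Represent a trace by one set of positions per proposition. Then LTL formulas and the traces of $\tsys$ are $\mso$-definable, and $t\in T_F$ becomes $\hat t\in F$.
Conversely, $\mso$ can be written with set variables only and the atoms~$Y\subseteq Z$ and $Z=Y+1$.
Represent sets by traces from $X_a$. Then both atoms are LTL formulas, and $Z\in F$ becomes $\exists\pi\in X_F.\ \G(\x_\pi\leftrightarrow\x_{\pi_Z})$.
All ranges are nonempty, so the result has a prenex form.
\end{proof}

\subsection{Finite-State Satisfiability and Model-Checking}

\begin{theorem}\label{thm_dec}
Let $\K$ be an invariant class of Q-points, e.g., $\K=\Q$.
Then truth in $\mso[\K]$ is decidable, $\so[\K]$ model-checking is \tower-complete, and $\so[\K]$ finite-state satisfiability is $\Sigma^0_1$-complete.
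The algorithms depend on $\K$ only through the number~$\nu\in\nats\cup\set{\infty}$ of isomorphism types in $\K$.
\end{theorem}

Think of an ultrafilter as an infinitely late position.
Isomorphic ultrafilters behave like a tuple of such positions, whose relative placement is visible to $\mso$.
Non-isomorphic Q-points are so far apart that a set can be chosen around each of them separately.
The following lemma makes this precise. It is a form of the well-known fact that nearly coherent Q-points are isomorphic.

\begin{lemma}\label{lem_sep}
Let $U_1,\ldots,U_r$ be pairwise non-isomorphic Q-points.
For each $c\le r$, let $A_c\in U_c$ and let $I^c_n$, for $n\in A_c$, be nonempty finite intervals whose left ends tend to infinity with $n$.
Then there are $B_c\subseteq A_c$ with $B_c\in U_c$ such that the intervals~$I^c_n$ with $c\le r$ and $n\in B_c$ are pairwise disjoint.
\end{lemma}

\begin{proof}
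Only finitely many of the intervals begin before any given position.
So there is an interval partition~$P_0,P_1,\ldots$ such that each $I^c_n$ that begins in $P_j$ is contained in $P_j\cup P_{j+1}$. Write $\ell_c(n)$ for this~$j$.
The function~$\ell_c$ is finite-to-one, so we may assume that it is injective on $A_c$.
By (U1), $V_c=\ell_c(U_c)$ and its shift~$V_c+1$ are isomorphic to $U_c$.
Hence $V_c\neq V_d$ and $V_c\neq V_d+1$ for $c\neq d$.
Also $V_c\neq V_c+1$, as exactly one of them contains the even numbers.
Distinct ultrafilters contain disjoint sets.
So we can shrink the $A_c$ finitely often, within $U_c$, until the values~$\ell_c(n)$ of any two distinct pairs~$(c,n)$ differ by at least two.
The remaining intervals are disjoint.
\end{proof}

Next, we show that $\mso$ can tell whether a formula has witnesses that are themselves infinitely late.
Set parameters are suppressed in the notation.

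\begin{lemma}\label{lem_late}
Given an $\mso$ formula~$\psi(y,\bar x)$, one can compute an $\mso$ formula~$\psi^\late(\bar x)$ such that the following are equivalent for all values of the set parameters, all free ultrafilters~$U$, and all sequences of nonempty tuples~$\bar a_n$ with $\min\bar a_n\to\infty$:
\begin{enumerate}
\item $\set{n\mid\psi^\late(\bar a_n)}\in U$.
\item There are $A\in U$ and positions~$b_n$, for $n\in A$, with $b_n\to\infty$ and $\psi(b_n,\bar a_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathit{last}(y,\bar x)$ say that $y$ is the greatest position with $\psi(y,\bar x)$.
Call $y$ \emph{persistent} if for every $z$ there is a tuple~$\bar x$ with $\min\bar x>z$ and $\mathit{last}(y,\bar x)$. This is $\mso$-definable.

Only finitely many positions are persistent.
Indeed, take a B\"uchi automaton for $\mathit{last}$, distinct persistent positions~$y_1,\ldots,y_N$, a position~$z$ greater than all of them, and tuples~$\bar x_j$ beyond $z$ with $\mathit{last}(y_j,\bar x_j)$.
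If accepting runs for $i$ and $j$ are in the same state at $z$, then splicing them gives $\mathit{last}(y_i,\bar x_j)$, so $i=j$.
Hence $N$ is at most the number of states.

Let $\psi^\late(\bar x)$ say that $\psi(y,\bar x)$ holds for some $y$ and $\mathit{last}(y,\bar x)$ holds for no persistent~$y$.
Assume the first condition, and let $A$ be the set in it.
For $n\in A$, let $b_n$ be the greatest witness for $\bar a_n$ if there is one, and otherwise any witness greater than $n$.
A greatest witness is not persistent, so $b$ takes every value only finitely often.
Conversely, under the second condition, all but finitely many $b_n$ exceed every persistent position, and for these $n$ we have $\psi^\late(\bar a_n)$.
\end{proof}

We now define the target of our quantifier elimination.
A \emph{pattern} for a finite set of ultrafilter variables is a partition of it into \emph{groups}.
An assignment has this pattern if two variables receive isomorphic ultrafilters exactly when they are in the same group.
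Suppose a group~$c$ receives $U_1,\ldots,U_k$. Choose permutations~$f_i$ with $f_i(U_1)=U_i$, and put
\[
U_c=U_1\qquad\text{and}\qquad \bar a^c_n=(f_1(n),\ldots,f_k(n)).
\]
For an $\mso$ formula~$\psi(x_1,\ldots,x_k)$, possibly with free set variables, let $\ult{\psi}_c$ be the statement
\[
\set{n\mid\psi(\bar a^c_n)}\in U_c.
\]
By (U2), its truth depends neither on the choice of the $f_i$ nor on which member of the group serves as $U_c$.
As $U_c$ is an ultrafilter, $\ult{\cdot}_c$ commutes with the Boolean connectives.
A \emph{normal form} for a pattern is a Boolean combination of $\mso$ formulas, statements~$\ult{\psi}_c$ for its groups~$c$, and statements~$\nu>m$ with $m\in\nats$.

\begin{lemma}\label{lem_qe}
Given an $\mso[\K]$ formula and a pattern for a finite set of ultrafilter variables that includes its free ones, one can compute, independently of $\K$, a normal form that is equivalent to the formula on all assignments with this pattern.
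\end{lemma}

\begin{proof}
We proceed by induction, treating all patterns at once and all position variables as singletons.
The atom~$Z\in U_i$ is $\ult{x_i\in Z}_c$, where $c$ is the group of $U_i$. Boolean connectives are immediate.
Existential quantifiers distribute over disjunctions, and statements about $\nu$ can be pulled out.
So it suffices to eliminate one existential quantifier in front of a conjunction
\begin{equation}\label{eq_conj}
\psi_0\wedge\bigwedge\nolimits_c\ult{\psi_c}_c
\end{equation}
with an $\mso$ formula~$\psi_0$ and one conjunct per group.

\medskip\noindent\emph{Quantifiers over ultrafilters.}
We take the disjunction over all ways of adding the quantified variable~$U$ to the given p?attern, which has, say, $r$ groups.
In each case, only one conjunct~$\ult{\psi}$ of (\ref{eq_conj}) involves $U$.

If $U$ forms a new group, we replace this conjunct by ``$\nu>r$ and $\psi(x)$ holds for infinitely many $x$''. This is correct by (U1) and the invariance of $\K$.

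If $U$ joins a group~$c$, write $\psi(y,\bar x)$ with $y$ corresponding to $U$, and replace the conjunct by $\ult{\psi^\late}_c$.
A suitable $U=f(U_c)$, with $f$ a permutation, provides the witnesses~$b_n=f(n)$ for Lemma~\ref{lem_late}.
Conversely, witnesses with $b_n\to\infty$ form a finite-to-one function~$b$, which is injective on a member of the Q-point~$U_c$.
Then $U=b(U_c)$ is isomorphic to $U_c$, hence in $\K$, and it satisfies the conjunct.

\medskip\noindent\emph{Quantifiers over sets.}
Let $Y$ be the quantified variable and $\bar Z$ the other set variables.
Encode assignments as $\omega$-words with tracks for $\bar Z$ and $Y$ and with marks for position variables.
Then $\psi_0$ defines a language~$L_0$ of unmarked words, and $\psi_c$ defines a language~$L_c$ of words marked by a tuple.
Following B\"uchi~\cite{Buchi}, compute a morphism from finite words to a finite monoid~$M$ such that every set~$[s][e]^\omega$ is contained in or disjoint from each of these languages.
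Here $[s]$ is the set of nonempty words with image~$s$.
A \emph{scheme} is a tuple~$(s,e,(m_c)_c)$ over $M$ with
\[
se=s,\qquad ee=e,\qquad [s][e]^\omega\subseteq L_0,\qquad\text{and}\qquad [sm_c][e]^\omega\subseteq L_c\ \text{ for all $c$}.
\]
The finitely many schemes can be computed.
For each, the following relations are $\mso$-definable from $\bar Z$.
\begin{itemize}
\item $\mathit{init}(z)$: $z>0$, and some choice of $Y$ on $[0,z)$ gives an unmarked word with image~$s$.
\item $z\to z'$: $z<z'$, and some choice of $Y$ on $[z,z')$ gives an unmarked word with image~$e$.
\item $\mathit{step}_c(z,\bar x,z')$: $\bar x$ lies in $[z,z')$, and some choice of $Y$ on $[z,z')$ gives a word that has image~$e$ when unmarked and image~$m_c$ when marked by $\bar x$.
\item $z\sim z'$: for all sufficiently large $y$, we have $z\to y$ if and only if $z'\to y$.
\end{itemize}
Whether $z\to y$ holds is decided by a deterministic automaton with $2^{|M|}$ states that reads $\bar Z$ on $[z,y)$.
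Among more than $2^{|M|}$ runs started at different positions, two must merge.
So the equivalence relation~$\sim$ has at most $2^{|M|}$ classes.

We claim that some $Y$ satisfies (\ref{eq_conj}) if and only if there are a scheme and a position~$z_0$ such that
\begin{description}
\item[(a)] $\mathit{init}(z_0)$ holds, and there are infinitely many $y$ with $z_0\to y$ and $y\sim z_0$; and
\item[(b)] for every $c$, there are $A_c\in U_c$ and positions~$z^c_n,y^c_n$, for $n\in A_c$, such that $z^c_n$ tends to infinity and
\[
z_0\to z^c_n,\qquad \mathit{step}_c(z^c_n,\bar a^c_n,y^c_n),\qquad y^c_n\sim z_0.
\]
\end{description}

Suppose $Y$ is given.
By Ramsey's theorem, there are $s,e$ with $se=s$ and $ee=e$ and an infinite set of positive \emph{cuts} such that the unmarked word has image~$s$ up to each cut and image~$e$ between any two cuts.
We may assume that all cuts are $\sim$-equivalent. Let $z_0$ be the first cut, so that (a) holds.
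For large $n$, let $z^c_n$ be the last cut that is at most $\min\bar a^c_n$, and let $y^c_n$ be the first cut after $\max\bar a^c_n$.
The segment~$[z^c_n,y^c_n)$ marked by $\bar a^c_n$ has the same image~$m_c$ for all $n$ in a member of $U_c$. This gives (b).
The unmarked word lies in $[s][e]^\omega\cap L_0$, and for $U_c$-almost all $n$ the marked word lies in $[sm_c][e]^\omega\cap L_c$.
So $(s,e,(m_c)_c)$ is a scheme.

Conversely, assume (a) and (b).
If there are no groups, (a) yields an infinite path~$z_0\to z_1\to\cdots$ inside the class of $z_0$, and hence a word in $[s][e]^\omega\subseteq L_0$.
Otherwise, choose $t^c_n>y^c_n$ such that $z_0\to y$ implies $y^c_n\to y$ for all $y\ge t^c_n$.
By Lemma~\ref{lem_sep}, we can shrink the $A_c$ so that the intervals~$[z^c_n,t^c_n]$ are pairwise disjoint.
List them from left to right as $[z_j,t_j]$, $j\ge1$, with associated positions~$y_j$.
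Since $z_0\to z_{j+1}$ and $z_{j+1}>t_j$, we have $y_j\to z_{j+1}$.
Now choose $Y$ piece by piece: on $[0,z_0)$ according to $\mathit{init}$, on $[z_0,z_1)$ and each $[y_j,z_{j+1})$ according to $\to$, and on each $[z_j,y_j)$ according to the appropriate $\mathit{step}_c$.
The unmarked word is in $[s][e]^\omega\subseteq L_0$.
For $n\in A_c$, marking $\bar a^c_n$ changes the image of one piece from $e$ to $m_c$. As $se=s$, the marked word is in $[sm_c][e]^\omega\subseteq L_c$.
So $Y$ satisfies (\ref{eq_conj}), which proves the claim.

It remains to turn the claim into a normal form.
By Lemma~\ref{lem_late}, (b) is $\bigwedge_c\ult{\chi_c^\late}_c$, where
\[
\chi_c(z,\bar x)\ =\ z_0\to z\ \wedge\ \exists y.\ \bigl(\mathit{step}_c(z,\bar x,y)\wedge y\sim z_0\bigr)
\]
has witness variable~$z$ and parameter~$z_0$.
Since the $z^c_n$ tend to infinity, (b) depends only on the $\sim$-class of $z_0$.
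Order the classes by their least elements. For each $i\le2^{|M|}$, the $i$-th class and its least element are $\mso$-definable from $\bar Z$.
The normal form is the disjunction, over all schemes and all such $i$, of the statement that some member of the $i$-th class satisfies (a) and its least element satisfies (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_dec}]
A sentence has the empty pattern.
So Lemma~\ref{lem_qe} turns it into a Boolean combination of $\mso$ sentences, which are decidable, and statements~$\nu>m$.
By Proposition~\ref{prop_mso}, model-checking is decidable too.

For the complexity, store the $\mso$ formulas in normal forms as B\"uchi automata.
Each induction step builds a monoid and applies formulas with a bounded number of quantifier alternations, so its cost is bounded by a fixed elementary function.
The number of steps is at most the size of the formula, which gives membership in \tower.
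Finite-state satisfiability is in $\Sigma^0_1$, as we can model-check all transition systems in turn.
Both lower bounds already hold for $\hyltl$ (see Table~\ref{table}).
\end{proof}

Applied to formulas whose free variables are all set variables, Lemma~\ref{lem_qe} shows that they define $\omega$-regular relations.
A free ultrafilter variable, on the other hand, gives a proper extension of $\mso$.

\begin{corollary}
Let $U$ be a Q-point that contains the multiples of $m$ for every $m\ge1$. Then $\mso$ extended by the predicate~$Z\in U$ is decidable, although $U$ is not $\omega$-regular.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem_qe}, a sentence reduces to $\mso$ sentences and statements~$\set{n\mid\psi(n)}\in U$ with parameter-free $\psi$.
Such a set is effectively ultimately periodic, and it is in $U$ exactly if it contains almost all multiples of its period.
Free ultrafilters are not Borel, hence not $\omega$-regular.
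\end{proof}

Every Q-point has an isomorphic copy as in the corollary: take one that contains the factorials.

\subsection{Satisfiability}

On models that do not come from transition systems, quantifiers over Q-points can be as strong as unrestricted ones.

\begin{theorem}\label{thm_sat}
Assume CH. Then $\so[\Q]$ satisfiability is equivalent to truth in third-order arithmetic, and some $\so[\Q]$ sentence is not equivalent to any $\solfp$ sentence.
\end{theorem}

Fix a computable function~$p\colon\nats\to\nats_+$ all of whose fibers are infinite.
The next lemma is a standard construction. It also shows that under CH there are more than continuum many Q-points, so that $\nu=\infty$ for $\K=\Q$.

\begin{lemma}\label{lem_ch}
Assume CH. For every ultrafilter~$V$ on $\nats_+$, there is a Q-point~$U$ with $p(U)=V$.
\end{lemma}

\begin{proof}
List the interval partitions as $(P_\alpha)_{\alpha<\omega_1}$.
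We construct sets~$B_\alpha$ that decrease modulo finite sets such that $B_\alpha$ is a selector for $P_\alpha$ and has infinitely many points in each fiber of $p$.
At stage~$\alpha$, enumerate the countably many earlier sets.
Choose the $j$-th point of $B_\alpha$ from the intersection of the first $j$ of them, in an interval of $P_\alpha$ not used so far, and in a prescribed fiber, where every fiber is prescribed infinitely often.
The sets~$B_\alpha$ and $p^{-1}[A]$, for $A\in V$, have infinite finite intersections. Any free ultrafilter containing them all is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sat}]
The upper bound holds for all of $\somax$~\cite{RZ25}.
For the lower bound, we use the satisfiable $\hyltl$ sentence~$\phi_{(+,\cdot)}$ of Fortin et al.~\cite[Theorem~5.5]{FKTZ25}.
In each of its models, the traces encode exactly the graphs of addition and multiplication, by marking two arguments and the result with dedicated propositions.
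As in~\cite{RZ25}, we represent numbers and sets of numbers by traces from $X_a$ and look up sums and products in $X_d$.
Represent a set of sets by a Q-point~$U$, which stands for $\set{r\mid p^{-1}[A_r]\in U}$.
Membership in this set is expressible, and by (\ref{eq_indep}) and Lemma~\ref{lem_ch} every set of sets is represented.
So each formula~$\theta$ of third-order arithmetic has a translation~$\theta'$ that is correct in all models of $\phi_{(+,\cdot)}$.
A sentence~$\theta$ is true if and only if $\phi_{(+,\cdot)}\wedge\theta'$ is satisfiable.

For the second claim, let $S\subseteq\nats_+$ be definable in third-order arithmetic but not in $\Sigma^2_1$, and let $\texttt{y}$ be a fresh proposition.
Let $\phi_S$ be the conjunction of $\phi_{(+,\cdot)}$ with the translation of ``$\texttt{y}$ holds on some trace of $X_d$ at a position in $S$''.
Let $\delta_n$ be a $\hyltl$ sentence saying that $\texttt{y}$ holds on every trace exactly at position~$n$.
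Then $n\in S$ if and only if $\phi_S\wedge\delta_n$ is satisfiable.
Satisfiability of $\solfp$ is in $\Sigma^2_1$~\cite{RZ25}.
So if $\phi_S$ were equivalent to a sentence of that logic, $S$ would be in $\Sigma^2_1$.
\end{proof}

\section{Beyond Q-Points}

Our lower bounds all rest on defining unboundedness.
A \emph{block system}~$\bs B$ is an infinite sequence~$B_0<B_1<\cdots$ of nonempty finite subsets of $\nats$, each entirely to the left of the next.
It is encoded in $\mso$ by its union~$\bigcup\bs B$ and the set~$\min\bs B$ of the minima of its blocks.
A \emph{subsystem} is an infinite subsequence.
We call $\bs B$ \emph{unbounded} if the sizes of its blocks are, and \emph{sparse} if the distances between consecutive elements of $\bigcup\bs B$ tend to infinity.
A class~$\K$ is \emph{tame} if no formula of $\mso[\K]$ holds for exactly the unbounded block systems.

We use two results on the logic MSO+U.
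\begin{itemize}
\item MSO+U has the same expressive power as $\mso$ with the predicate ``the distances between consecutive elements of $Z$ are unbounded''~\cite[Theorem~1.3]{BDGPS20}.
\item Consider words over $\set{1,2,3}$ with infinitely many $1$s in which the distances between consecutive letters from $\set{1,2}$ tend to infinity. On these words, MSO+U can express that the number of maximal runs of $3$s between consecutive $1$s is eventually constant~\cite[Lemma~3.1]{BPT16}.
\end{itemize}
The next lemma follows from them by a direct encoding.

\begin{lemma}\label{lem_hard}
If $\K$ is not tame, then truth in second-order arithmetic reduces to truth in $\mso[\K]$.
\end{lemma}

\begin{proof}
The intervals between consecutive elements of an infinite set form a block system. So, by the first result, $\mso[\K]$ subsumes MSO+U.
Call a sparse system a \emph{numeral} for $m$ if almost all of its blocks have size~$m$.
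Being a numeral is definable by the second result: label $\min\bs B$ by $1$, the rest of $\bigcup\bs B$ by $2$, and all other positions by $3$.

Let a sparse system~$\bs B$ represent the set~$\sigma(\bs B)$ of those $m$ such that infinitely many blocks have size~$m$. Every subset of $\nats_+$ is represented.
The value of a numeral~$\bs A$ is in $\sigma(\bs B)$ if and only if some numeral shares infinitely many blocks with $\bs A$ and infinitely many with $\bs B$. To construct such a numeral, pick far-apart blocks of the right size alternately from $\bs A$ and $\bs B$.
So membership is definable, and with it equality of the values of numerals.

We have $\ell+m=n$ if and only if there are a numeral~$\bs C$ for $n$ and a set~$Z$ such that $(C_i\cap Z)_i$ and $(C_i\setminus Z)_i$ are numerals for $\ell$ and $m$.
We have $\ell\cdot m=n$ if and only if there are a numeral~$\bs C$ for $n$ and a numeral~$\bs A$ for $\ell$, obtained by subdividing the blocks of $\bs C$, such that $(C_i\cap\min\bs A)_i$ is a numeral for $m$.
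This is an interpretation of second-order arithmetic.
\end{proof}

\subsection{Ultrafilters}

\begin{theorem}\label{thm_uf}\hfill
\begin{enumerate}
\item Let $\K$ be an invariant class of free ultrafilters. If $\K\subseteq\Q$, then $\so[\K]$ model-checking is decidable. Otherwise, it is at least as hard as truth in second-order arithmetic.
\item $\so[\UF]$ satisfiability, finite-state satisfiability, and model-checking are equivalent to truth in third-order arithmetic.
\end{enumerate}
\end{theorem}

\begin{proof}
1.) The first case is Theorem~\ref{thm_dec}.
Now suppose that $U_0\in\K$ contains no selector for the interval partition~$P$.
Consider the property of $\bs B$ that some $U\in\K$ contains $\bigcup\bs B$ but no selector for $\bs B$.
It fails if $\bs B$ is bounded, as $\bigcup\bs B$ is then a finite union of selectors.
If $\bs B$ is unbounded, there is an injection~$f$ that maps the intervals of $P$ into pairwise distinct blocks.
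Then $f(U_0)\in\K$ witnesses the property, since the preimage of a selector for $\bs B$ is a selector for $P$.
So $\K$ is not tame, and Lemma~\ref{lem_hard} and Proposition~\ref{prop_mso} apply.

2.) The upper bounds hold for $\somax$~\cite{RZ25}.
The translation in Proposition~\ref{prop_mso} does not use $X_d$, so for all three lower bounds it suffices to interpret third-order arithmetic in $\mso[\UF]$.
There are free ultrafilters that are not Q-points: for the interval partition with intervals of sizes~$1,2,3,\ldots$, the complements of the selectors generate a free filter.
By the first part, the interpretation from Lemma~\ref{lem_hard} is available.

Let a pair~$(\bs B,U)$ with $\bs B$ sparse represent the set of those $r\subseteq\nats_+$ for which some subsystem~$\bs C$ of $\bs B$ satisfies $\bigcup\bs C\in U$ and $\sigma(\bs C)\subseteq A_r$.
Membership is definable. It remains to show that every $\mathcal S\subseteq2^{\nats_+}$ is represented.
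Take $V$ as in (\ref{eq_indep}) and a sparse~$\bs B$ with $\sigma(\bs B)=\nats_+$.
Let $U_m$ be a free ultrafilter containing the union of the blocks of size~$m$, and let
\[
U=\set{Z\mid\set{m\mid Z\in U_m}\in V},
\]
which is a free ultrafilter.
If $A_r\in V$, then the blocks with size in $A_r$ form a subsystem as required.
Conversely, $\bigcup\bs C\in U$ implies $\sigma(\bs C)\in V$, because the $U_m$ are free. So $\sigma(\bs C)\subseteq A_r$ implies $A_r\in V$.
\end{proof}

\subsection{Arbitrary Filters}

One might hope to avoid the dependence on set theory by using filters that are not maximal. Our last theorem rules this out.

\begin{theorem}\label{thm_filters}
The following are equivalent.
\begin{enumerate}
\item There is a Q-point.
\item There is an invariant class~$\K$ of free filters with a non-elementary member such that $\so[\K]$ model-checking is decidable.
\item There is an invariant class~$\K$ of free filters with a non-elementary member such that truth in second-order arithmetic does not reduce to $\so[\K]$ model-checking.
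\end{enumerate}
Hence, if ZFC is consistent, each of these statements is independent of ZFC.
\end{theorem}

The first statement implies the second by Theorem~\ref{thm_dec}, and the second implies the third.
Independence follows from Lemma~\ref{lem_ch} and Miller's theorem.
By Lemma~\ref{lem_hard} and Proposition~\ref{prop_mso}, a class as in the third statement is tame.
So fix a tame invariant class~$\K$ with a non-elementary member. We have to construct a Q-point.

We use tameness twice. First, it bounds the number of ways in which a filter can look near one ultrafilter (Lemma~\ref{lem_germs}).
A configuration attaining the maximum is very homogeneous, and tameness transfers a consequence of this from bounded to arbitrary partitions (Lemma~\ref{lem_core}).
The minima of the resulting blocks generate a filter that extends to a Q-point (Lemma~\ref{lem_qpoint}).

It is easier to work with ideals.
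An \emph{ideal} on a countably infinite set is a family of subsets that contains the finite ones and is closed under subsets and finite unions.
It is \emph{proper} if it omits the whole set, and \emph{tall} if every infinite set has an infinite subset in it.
An ultrafilter \emph{avoids} an ideal if the two are disjoint.
Two ideals \emph{agree on} $J$ if they contain the same subsets of $J$. The sets on which two ideals agree form an ideal.
For a partial injection~$s$, let $s^*\I=\set{J\subseteq\mathrm{dom}(s)\mid s[J]\in\I}$. Images of ideals are defined as for filters.

Let $F\in\K$ and let $\I_F$ be the ideal of complements of its members.
The sets~$A\cup B$, where $A\in\I_F$ and $B$ has no infinite subset in $\I_F$, form a tall ideal.
It is improper only if $\nats=A\cup B$ for such sets, in which case $F$ is elementary.
Let $\T$ be the class of proper ideals obtained in this way.
Then $\T$ is a nonempty invariant class of tall ideals, and $\mso[\K]$ can quantify over it.

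Moreover, $g(\I)\in\T$ for every $\I\in\T$ and every injection~$g\colon\nats\to\nats$.
Indeed, take an infinite~$Z\in\I$. Some permutation agrees with $g$ outside of $Z$, and it yields the same image of $\I$.

Let $\I\in\T$, let $V$ be a free ultrafilter, and let $s$ be a partial injection into $\nats$ with domain in $V$.
The \emph{germ} of $\I$ at $V$ along $s$ is the ideal~$s^*\I$, where two ideals are identified if they agree on a member of $V$.
The germ is \emph{proper} if $V$ avoids $s^*\I$.
Given finitely many distinct germs at $V$, along $s_1,\ldots,s_N$, the ultrafilters~$s_i(V)$ are distinct by (U2).
So we can restrict the $s_i$ to a common domain in $V$ on which their ranges are disjoint. After renaming, we may assume that this domain is $\nats$.

\begin{lemma}\label{lem_germs}
There is a $b\in\nats$ such that every $\I\in\T$ has at most $b$ germs at each free ultrafilter.
\end{lemma}

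\begin{proof}
We use a formula modeled on the congruence game of Boja\'nczyk et al.~\cite{BKSZ20}.
A \emph{choice} for a block system~$\bs C$ is a function~$u$ with $u(n)\in C_n$ for all $n$.
Let $\Phi(\bs B)$ say that there is an infinite set~$D$ with the following property.
\begin{quote}
For every $\I\in\T$ and every block system~$\bs C$ that has at least two points of $D$ between consecutive blocks, there are $\I'\in\T$ and a subsystem~$\bs C'$ of $\bs B$ with $C_0<C'_0<C_1<C'_1<\cdots$ such that for every choice~$u$ for $\bs C$ there is a choice~$u'$ for $\bs C'$ with $u^*\I=(u')^*\I'$.
\end{quote}
As the blocks alternate, the bijection between the ranges of $u$ and $u'$ is $\mso$-definable from these ranges. So $\Phi$ is expressible in $\mso[\K]$.

Every unbounded~$\bs B$ satisfies $\Phi$.
Choose $D$ so that between consecutive points~$d<d'$ of $D$ there is a block of $\bs B$ with more than $d$ elements.
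Given $\I$ and $\bs C$, we can then choose $\bs C'$ with $|C'_n|\ge|C_n|$.
Let $g$ be the permutation that swaps each $C_n$ with a subset of $C'_n$, and take $\I'=g(\I)$ and $u'=g\circ u$.

By tameness, $\Phi$ also holds for some $\bs B$ whose blocks have at most $b$ elements, for some $b$. Fix a witness~$D$.
Suppose $\I$ has $N$ distinct germs at $V$, along injections~$s_1,\ldots,s_N\colon\nats\to\nats$ with disjoint ranges.
Choose an injection~$g\colon\nats\to\nats$ such that the sets~$C_n=\set{g(s_1(n)),\ldots,g(s_N(n))}$ form a block system with two points of $D$ between consecutive blocks.
Applying $\Phi$ to $g(\I)$, $\bs C$, and the choices~$g\circ s_i$, we obtain $\I'$, $\bs C'$, and choices~$u'_i$ for $\bs C'$ with $s_i^*\I=(u'_i)^*\I'$.
For each $i$, there is a $j\le b$ such that $u'_i(n)$ is the $j$-th element of $C'_n$ for $V$-almost all $n$.
Two indices with the same $j$ give the same germ, so $N\le b$.
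\end{proof}

Let $k$ be the greatest number of proper germs that a member of $\T$ has at one ultrafilter. As the members of $\T$ are proper, $k\ge1$.
A \emph{frame} consists of an $\I\in\T$, an infinite set~$S\subseteq\nats$, and injections~$s_1,\ldots,s_k\colon S\to\nats$ with disjoint ranges.
Its \emph{ideal}~$\Hi$, an ideal on $S$, is generated by the $s_i^*\I$ together with the sets on which two of them, with different indices, agree.
Thus, a free ultrafilter on $S$ avoids $\Hi$ exactly if the germs at it along $s_1,\ldots,s_k$ are proper and distinct.
The ideal~$\Hi$ is tall since it contains $s_1^*\I$. By the choice of $k$, it is proper for some frame with $S=\nats$.

The maximality of $k$ has the following consequence.
\begin{description}
\item[(H)] Let $u,u'$ be partial injections into $S$ with domains in a free ultrafilter~$V$. If $u(V)$ and $u'(V)$ both avoid $\Hi$, then $u^*\Hi$ and $(u')^*\Hi$ agree on a member of $V$.
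\end{description}
Indeed, the germs at $V$ along the $s_i\circ u$ are $k$ distinct proper germs, and so are those along the $s_i\circ u'$.
Hence the two lists coincide up to order.
So, on some $J\in V$, the ideals~$(s_i\circ u)^*\I$ and $(s_i\circ u')^*\I$ coincide up to order as well.
On $J$, the ideals~$u^*\Hi$ and $(u')^*\Hi$ are generated from these lists in the same way, which does not depend on the order.

Given a frame and a partition of $S$ into finite pieces, a \emph{core} is a set~$Y\subseteq S$ with $S\setminus Y\in\Hi$ such that for every $Z\subseteq Y$ in $\Hi$, the elements of $Y$ in the pieces that meet $Z$ form a set in $\Hi$.

\begin{lemma}\label{lem_core}
Every frame has a core for every partition of $S$ into finite pieces.
\end{lemma}

\begin{proof}
First, assume that the pieces have at most $m$ elements.
Number the pieces, and let $u_j(n)$ be the $j$-th element of the $n$-th piece, if it exists.
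We work in the compact space of free ultrafilters on $\nats$, whose clopen sets are the sets~$\overline J=\set{V\mid J\in V}$.
Let $H_j$ be the closed set of those $V$ such that $\mathrm{dom}(u_j)\in V$ and $u_j(V)$ avoids $\Hi$, and let $H=H_1\cup\cdots\cup H_m$.
Note that $u_j[J]\in\Hi$ if and only if $\overline J\cap H_j=\emptyset$.

Let $V\in H_j$ and $i\le m$. If $V\notin H_i$, then a neighborhood of $V$ misses $H_i$. If $V\in H_i$, then $H_i$ and $H_j$ coincide on a neighborhood of $V$, by (H).
So $H_j$ is open in $H$.
By compactness, $H_j=H\cap\overline{J_j}$ for some $J_j\subseteq\mathrm{dom}(u_j)$.
Put $Y=\bigcup_ju_j[J_j]$.
Then $S\setminus Y=\bigcup_ju_j[\nats\setminus J_j]$ is in $\Hi$.
Let $Z\subseteq Y$ be in $\Hi$, and put $N_j=u_j^{-1}[Z]$.
The set~$\overline{N_j}$ misses $H_j$ and $N_j\subseteq J_j$, so $\overline{N_j}$ misses $H$.
Therefore $u_i[N_1\cup\cdots\cup N_m]\in\Hi$ for all $i$, i.e., the union of the pieces that meet $Z$ is in $\Hi$.
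So $Y$ is a core.

For the general case, let $\Psi(\bs B)$ say the following: there are $\I\in\T$ and an infinite set~$S\subseteq\bigcup\bs B$, any two elements of which are more than $k$ apart, such that the frame with $s_i(z)=z+i$ has no core for the partition of $S$ by the blocks of $\bs B$.
Here $k$ is a fixed number, and a member of $\Hi$ is a union of one member from each of $k+\binom k2$ definable ideals. So $\Psi$ is expressible in $\mso[\K]$.
By the first part, no bounded system satisfies $\Psi$.

Suppose that some frame~$(\I,S,s_1,\ldots,s_k)$ has no core for some partition, and let $\bs B$ be unbounded.
Choose an injection~$f\colon S\to\bigcup\bs B$ whose values are more than $k$ apart and that maps the pieces into pairwise distinct blocks.
Put $g(s_i(z))=f(z)+i$. This is injective and omits the infinite set~$f[S]$, so it extends to an injection~$g\colon\nats\to\nats$.
Then $g(\I)$ and $f[S]$ witness $\Psi(\bs B)$.
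So $\Psi$ would define unboundedness, contradicting tameness.
\end{proof}

The last step is reminiscent of the way in which the minima of the blocks of an ordered-union ultrafilter yield a selective ultrafilter~\cite{Blass87}.

\begin{lemma}\label{lem_qpoint}
There is a Q-point.
\end{lemma}

\begin{proof}
Fix a frame with $S=\nats$ whose ideal~$\Hi$ is proper.
Call a block system \emph{saturated} if the complement of its union is in $\Hi$ and, for every $Z\in\Hi$, the union of its blocks that meet $Z$ is in $\Hi$.
By Lemma~\ref{lem_core}, every interval partition~$P$ has a saturated system with at most one block in each interval and no block meeting two: intersect the intervals with a core and drop the empty sets. We call such a system \emph{subordinate} to $P$.
\emph{Pruning} a saturated system by a set~$Z\in\Hi$, i.e., deleting the blocks that meet $Z$, yields a saturated system.

The sets~$\min\bs B$ with $\bs B$ saturated are infinite, and they include a selector for every interval partition.
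We show that for all saturated $\bs B$ and $\bs B'$, there is a saturated~$\bs C'$ with
\[
\min\bs C'\subseteq\min\bs B\cap\min\bs B'.
\]
Then some free ultrafilter contains all these sets, and it is a Q-point.

Choose an interval partition~$P$ such that every block of $\bs B$ and of $\bs B'$ lies within two consecutive intervals.
Take a saturated system subordinate to $P$. As $\Hi$ is tall, we can prune it by an infinite subset of its union.
The union~$A$ of the remaining blocks has its complement in $\Hi$ and misses infinitely many intervals of $P$.
Let $P'$ be the interval partition whose intervals begin at $0$ and at the left ends of these missed intervals.
A block of $\bs B$ or $\bs B'$ that meets two intervals of $P'$ must meet a missed interval.
So each such block that is contained in $A$ lies within one interval of $P'$.

Let $\bs C$ be a saturated system subordinate to $P'$, pruned so that $Y=\bigcup\bs C$ is contained in $A$.
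Prune $\bs B$ and $\bs B'$ by $\nats\setminus Y$, and let $Y_1$ and $Y_2$ be the unions of the resulting systems.
Finally, obtain $\bs C'$ by pruning $\bs C$ by $\nats\setminus(Y_1\cap Y_2)$.
Let $C$ be a block of $\bs C'$.
Its minimum is in $Y_1$, so it belongs to a block~$B$ of $\bs B$ with $B\subseteq Y\subseteq A$.
This block lies within one interval of $P'$, and the intersection of that interval with $Y$ is $C$.
Hence $B\subseteq C$, and therefore $\min C=\min B$.
The argument for $\bs B'$ is the same.
\end{proof}

This completes the proof of Theorem~\ref{thm_filters}.

\end{document}
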